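# Representation Learning without Independent Noise for Linear Bandits and Linear RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks that are played at the same time are exposed to the same disturbances, yet analyses of multi-task representation learning obtain their gain by averaging independent noise over tasks. We ask whether the gain survives when the noise is arbitrarily dependent across tasks. Consider $M$ concurrent linear bandits of dimension $d$ that share a $k$-dimensional representation. A common Gaussian shock forces regret $\Omega(Md\sqrt{T/k})$ on every algorithm that acts greedily for a single rank-$k$ estimate, including MTLR-OFUL (Hu et al., 2021). Nevertheless, we give an algorithm with regret $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$ for $T\ge kd^2$ under every dependence, even one chosen after the actions are seen. This is minimax optimal up to logarithmic factors when $M\le d$, and for all $M$ when $k$ is constant. The algorithm also removes a factor $\sqrt d$ from the cost of a representation that is only approximately shared. For multi-task episodic RL with low inherent Bellman error, we recover the independent-noise bound of Hu et al., up to an additive term polylogarithmic in $T$, under any coupling of rewards and transitions.

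## 1 Introduction

A shared representation lets related tasks pool their data. Hu et al. (2021) quantified this for $M$ linear bandits played concurrently for $T$ steps, whose parameters lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. Their algorithm, MTLR-OFUL, reduces the regret from the $\tilde O(Md\sqrt T)$ of separate learning to
$$\tilde O\big(M\sqrt{dkT}+d\sqrt{kMT}\big).\tag{1}$$
They proved a corresponding bound for episodic RL.

Concurrent tasks may also share their noise. The customers of different stores see the same weather, and parallel simulators may use the same random seed. The bandit model of Hu et al. literally permits this, since it only asks that each task's noise be conditionally sub-Gaussian. Their proof (Appendix A.3) multiplies moment generating functions across tasks, and so uses independence. Their RL model assumes independence explicitly. This raises a question.

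> *Does a shared representation still help when the noise is shared too?*

There is good reason to expect that it does not. If identical tasks receive the same inputs and the same noise, then $M$ data sets carry the information of one. We show that this obstruction defeats joint optimism: for $k=1$, a common shock pushes MTLR-OFUL back to $\Omega(Md\sqrt T)$, whatever its confidence radius.

Our main result is that the answer is still yes, and that the rate (1) is attainable with no assumption on the joint law of the noise. Our algorithm keeps a distribution over low-rank hypotheses and draws a separate hypothesis for each task. The observations then affect the hypotheses along nearly orthogonal directions, so no choice of noise can make their errors add up. The learner's own randomness takes the place of independent noise.

Our results are as follows.

- **Linear bandits.** The regret is (1) plus $\tilde O(Mkd^{3/2})$, for adaptive action sets and arbitrary dependence (Theorem 1).
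- **Approximate sharing.** If the representation is shared only up to error $\varepsilon$, the regret grows by $2MT\varepsilon$, and $\varepsilon$ need not be known (Theorem 2). The earlier bound charges $\tilde O(MT\sqrt d\,\varepsilon)$, even for independent noise.
- **Lower bounds.** Common shocks force regret $\Omega(M\sqrt{dT})$ on every algorithm, on a fixed action set and for any number of tasks (Theorem 3).
- **Linear RL.** Under any coupling of the MDPs, the regret is $\tilde O(HM\sqrt{dkT}+Hd\sqrt{kMT}+HMT\sqrt d\,\mathcal I)$ plus a lower-order term (Theorem 4). Here $H$ is the horizon and $\mathcal I$ is the inherent Bellman error. A term $\Omega(M\sqrt{dHT})$ is unavoidable (Theorem 5).

## 2 Preliminaries

Throughout, $k\le\min\{d,M\}$ and $\delta\in(0,1)$. We put $\iota=\log(8dMHT/\delta)$, with $H=1$ for bandits. The symbol $\lesssim$ hides constants, and $\tilde O$ also hides powers of $\iota$. For a distribution $p$ we write $p(u)=\mathbb E_{f\sim p}u(f)$. Maxima over actions are assumed to be attained.

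### 2.1 Multi-Task Linear Bandit

In step $t$, each task $i$ offers an action set $\mathcal A_{t,i}$ in the unit ball of $\mathbb R^d$. These sets may depend on the past. The learner picks $x_{t,i}\in\mathcal A_{t,i}$ for every task and then observes $y_{t,i}=\mu_i(x_{t,i})+\eta_{t,i}$. Its regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^M\Big(\max_{x\in\mathcal A_{t,i}}\mu_i(x)-\mu_i(x_{t,i})\Big).$$

**Assumption 1.** We have $\mu_i(x)=\langle x,\theta_i\rangle$, where $\|\theta_i\|\le1$ and $[\theta_1,\dots,\theta_M]$ has rank at most $k$.

**Assumption 2.** Conditionally on everything that precedes the rewards of step $t$, including all $M$ actions, each $\eta_{t,i}$ is centered and $1$-sub-Gaussian.

Assumption 2 concerns marginals only. The joint law of $(\eta_{t,1},\dots,\eta_{t,M})$ is unknown, and may depend on the parameters, the past and the current actions. One example is the *common shock*
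$$y_{t,i}=\langle x_{t,i},\theta_i+\xi_t\rangle,\qquad \xi_t\sim N(0,I_d)\text{ independent over }t.\tag{2}$$

### 2.2 Multi-Task Linear RL

There are $M$ episodic MDPs with horizon $H$, Bellman optimality operators $\mathcal T_h^i$, and a common feature map with $\|\phi(s,a)\|\le1$. In each of $T$ episodes they start from arbitrary states and advance in lockstep. Every policy has value in $[0,1]$. Rewards are bounded in absolute value by a constant $D\ge1$, on which hidden constants may depend. Write $Q_\theta(s,a)=\phi(s,a)^\top\theta$.

We use the multi-task inherent Bellman error condition of Hu et al. (2021), which extends that of Zanette et al. (2020).

**Assumption 3.** The learner knows $\mathcal I$ and sets $\Theta_1,\dots,\Theta_H$ of $d\times M$ matrices with rank at most $k$ and column norms at most $D$. Let $\Theta_{H+1}=\{0\}$. For every $(\theta'_i)_i\in\Theta_{h+1}$ there is $(\theta_i)_i\in\Theta_h$ with $\|Q_{\theta_i}-\mathcal T_h^iQ_{\theta_i'}\|_\infty\le\mathcal I$ for all $i$.

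**Assumption 4.** Conditionally on the whole past, including the current actions of all tasks, the reward and next state of task $i$ have the law prescribed by its own MDP.

The coupling across tasks is again arbitrary. The regret is $\sum_{t,i}(V_1^{i*}-V_1^{\pi_t^i})(s^i_{t,1})$. The policy $\pi_t^i$ of task $i$ may depend on that task's trajectory within the episode.

## 3 Related Work

**Multi-task bandits.** The closest work is Hu et al. (2021), whose model and benchmark rates we use. Yang et al. (2021) proved the lower bound $\Omega(Mk\sqrt T+d\sqrt{kMT})$. Yang et al. (2022) matched it on the unit ball, for diverse unit-norm parameters and independent Gaussian noise. Later work treats stochastic contexts (Cella et al., 2023; Lin et al., 2024) and sequential tasks (Duong et al., 2024). Chan et al. (2021) study parallel copies of one bandit under independent noise. We know of no earlier proof of (1) that permits dependence across tasks.

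**Multi-task and concurrent RL.** Lu et al. (2022) extend joint optimism to general function classes and retain independent noise. Sampling a different model for each agent is a familiar way to spread exploration (Dimakopoulou and Van Roy, 2018; Kandasamy et al., 2018). Here it serves to control dependent noise.

**Several observations of one loss.** It is known that several queries to the same random loss can be more useful than one (Seldin et al., 2014; Duchi et al., 2015). Model (2) with identical tasks is of this type. In general our tasks have different unknown parameters and different action sets. Their noise also need not come from a loss function drawn before the actions.

**Techniques.** Our bandit scores build on exponential weights with least-squares estimates (Auer et al., 2002; Dani et al., 2007; Bubeck et al., 2012). The logarithmic transform in our update appears in Audibert and Bubeck (2010), and Lemma 3 iterates the outlier removal of Dunagan and Vempala (2004). For RL we use an optimistic tilt of the weights (Zhang, 2022), comparison with a reference value function (Zhang et al., 2020), and the corruption-robust regression weights of He et al. (2022). The lower bounds use standard hypercube constructions, with a chain MDP as in Zhou et al. (2021). The new steps are the worst-case variance bound of Lemma 2 and its application to Bellman errors.

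## 4 Main Results for Linear Bandits

### 4.1 Construction of Scores

Let $m=\min\{M,d\}$. Split the tasks into at most $2M/m$ groups of size at most $m$, and treat each group separately. We describe a group of size $m$. All bounds also hold for smaller groups.

Any set of $d\times m$ matrices with rank at most $k$ and bounded columns contains a columnwise $1/T$-net of log-size $O(kd\iota)$. To see this, write each matrix as $BW$ with $B$ orthonormal, round the $k(d+m)$ entries to a grid of spacing $c/(dT)$, and keep one matrix per cell.

For bandits, let $\mathcal F$ be such a net for the matrices with column norms at most $1$. A hypothesis $f\in\mathcal F$ has columns $\theta_i(f)$ and recommends
$$x_{t,i}(f)\in\arg\max_{x\in\mathcal A_{t,i}}\langle x,\theta_i(f)\rangle.$$

In step $t$ each hypothesis receives a score $G_t(f)$. For a learning rate $\nu$, let $X_t(f)$ be $\nu G_t(f)$ clipped to $[-\frac12,\frac12]$, and set
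$$W_1(f)=1,\qquad W_{t+1}(f)=\frac{W_t(f)}{1-X_t(f)},\qquad p_t(f)\propto W_t(f)\mathbf 1\{f\in\mathcal F_t\}.\tag{3}$$
The nonempty sets $\mathcal F_t\subseteq\mathcal F$ decrease with $t$, and $\mathcal F_t$ is known at the start of step $t$. For bandits, $\mathcal F_t=\mathcal F$. We write $\mathbb E_t$ for expectation given the past and the current action sets or initial states, before the learner randomizes.

**Lemma 1.** *Fix $f^*\in\mathcal F$. With probability at least $1-2\delta'$, if $f^*\in\mathcal F_T$ then*
$$\sum_t\mathbb E_t\big[X_t(f^*)-p_t(X_t)\big]\le\log\frac{|\mathcal F|}{\delta'^2}+2\sum_t\mathbb E_t\,p_t(X_t^2).$$

So we only need the variance of the scores to be small on average over $p_t$. A confidence set would need control of every hypothesis, which common shocks rule out.

Call a symmetric function $K:\mathcal F^2\to\mathbb R$ an *$n$-kernel for $p$* if the operator
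$$(Ku)(g)=\mathbb E_{f\sim p}K(f,g)u(f)$$
on $L^2(p)$ has rank at most $n$ and eigenvalues in $[0,1]$. Such a kernel satisfies $\mathbb E_{f,g\sim p}K(f,g)^2\le n$. The next lemma is the key to both of our algorithms.

**Lemma 2.** *Let $K_1,\dots,K_m$ be $n$-kernels for $p$, and let $g_1,\dots,g_m$ be independent draws from $p$. Then*
$$\mathbb E\max_{y\in[-1,1]^m}\ \mathbb E_{f\sim p}\Big(\sum_{i=1}^my_iK_i(f,g_i)\Big)^2\le2m^2+32mn.$$

The maximum is inside the expectation, so $y$ may be chosen after the draws. If all tasks used the same draw, the left side could be $m^2n$.

For bandits we use a kernel that reproduces the recommended actions.

**Lemma 3.** *Let $x$ map $\mathcal F$ into the unit ball, let $\gamma>0$, and put $\tau=2d\log(1+T)$. For every $p$ one can construct a set $S_0$ with $p(S_0)\le\gamma$ and a $d\log_2(2+2/\gamma)$-kernel $K$ with the following properties.*

1. *$|K|\le\tau/\gamma$, and $K(f,\cdot)=0$ for $f\in S_0$.*
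2. *$\mathbb E_{g\sim p}|K(f,g)|\le\sqrt\tau$ for every $f$.*
3. *$\|\mathbb E_{g\sim p}K(f,g)x(g)-x(f)\|\le\sqrt{\tau/T}$ for every $f\notin S_0$.*

The three lemmas are proved in Appendices A.1–A.3.

### 4.2 Algorithm and Regret

Set
$$\nu=\min\Big\{\sqrt{\frac{k}{mT}},\ \frac1{120\,m\iota\sqrt d}\Big\},\qquad\gamma=120\,\nu d\iota^{5/2}.$$

**Algorithm 1 (one group).** In each step $t$:

1. For each task $i$, apply Lemma 3 to $p_t$ and $x_{t,i}(\cdot)$ to obtain $K_{t,i}$ and $S_0^{t,i}$.
2. Draw $g_{t,1},\dots,g_{t,m}$ independently from $p_t$. Play $x_{t,i}(g_{t,i})$ in task $i$.
3. Update by (3) with
$$G_t(f)=\sum_i\Big(K_{t,i}(f,g_{t,i})\,y_{t,i}+\mathbf 1\{f\in S_0^{t,i}\}\Big).$$

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 has*
$$\mathrm{Reg}(T)=\tilde O\big(M\sqrt{dkT}+d\sqrt{kMT}+Mkd^{3/2}\big).$$

The proof is in Appendix A.4. The first term dominates the last once $T\ge kd^2$. For comparison, the bound for separate learning is vacuous until $T\approx d^2$.

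### 4.3 Misspecified Multi-Task Linear Bandits

The model can fail in two ways. The rewards may not be linear, or the linear parameters may not lie in a common subspace. We separate the two errors.

**Assumption 5.** There are vectors $\theta_i,\theta_i^\circ$ in the unit ball, with $[\theta_1^\circ,\dots,\theta_M^\circ]$ of rank at most $k$, such that every action offered in task $i$ satisfies
$$|\mu_i(x)-\langle x,\theta_i\rangle|\le\zeta\le1,\qquad|\langle x,\theta_i-\theta_i^\circ\rangle|\le\varepsilon.$$

**Theorem 2.** *Under Assumptions 2 and 5, with probability at least $1-\delta$, Algorithm 1 has*
$$\mathrm{Reg}(T)\le2MT\varepsilon+\tilde O\big(M\sqrt{dkT}+d\sqrt{kMT}+Mkd^{3/2}+MT\sqrt d\,\zeta\big).$$

The algorithm uses neither $\zeta$ nor $\varepsilon$. The bound of Hu et al. contains $MT\sqrt d(\zeta+\varepsilon)$, and their confidence radius depends on $\zeta+\varepsilon$. Theorem 2 shows that only nonlinearity is amplified. For linear rewards, it improves on separate learning up to $\varepsilon\approx d/\sqrt T$, where the earlier bound stops at $\varepsilon\approx\sqrt{d/T}$.

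### 4.4 Lower Bound

**Theorem 3.** *Let every action set be the unit ball, and let $T\ge d^2$.*

*(a) Suppose that the $M$ actions of an algorithm span at most $r$ dimensions in each step. Under the common shock (2), there is an instance with identical tasks on which*
$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac1{16}Md\sqrt{T/r}.$$

*(b) For every algorithm, there is an instance satisfying Assumptions 1 and 2 on which*
$$\mathbb E\,\mathrm{Reg}(T)=\Omega\big(M\sqrt{dT}+Mk\sqrt T+d\sqrt{kMT}\big).$$

The proof is in Appendix A.5. On the ball, the greedy actions for a rank-$k$ matrix are its normalized columns, where we assign the zero action to a zero column. So (a) applies with $r=k$ to MTLR-OFUL with any radius, and to Thompson sampling with one joint sample per step. In particular, the guarantee (1) for MTLR-OFUL does require a condition on the joint noise.

The first term in (b) is absent from the lower bound of Yang et al. (2021). It arises from identical tasks, for which independent noise would permit regret $\tilde O(d\sqrt{MT}+Md)$ (Chan et al., 2021).

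For $T\ge kd^2$, Theorems 1 and 3 determine the minimax regret under arbitrary dependence in two regimes. It is $\tilde\Theta(d\sqrt{kMT})$ when $M\le d$. It is $\tilde\Theta(M\sqrt{dT}+d\sqrt{MT})$ for all $M$ when $k$ is constant.

## 5 Main Results for Linear RL

### 5.1 Kernels for Bellman Errors

Let $\mathcal F$ be the product over $h$ of $1/T$-nets of the sets $\Theta_h$, restricted to the columns of one group. Then $\log|\mathcal F|\lesssim Hkd\iota$. We suppress the task index when possible. A hypothesis $f$ specifies parameters $\theta_h(f)$, functions $Q_h^f=Q_{\theta_h(f)}$ and $V_h^f=\max_aQ_h^f(\cdot,a)$, and observed temporal differences
$$\Delta_h(f)=Q_h^f(s_h,a_h)-R_h-V^f_{h+1}(s_{h+1}).$$

Lemma 3 cannot be used here, because we do not know which features a hypothesis would visit. We work with the other factor of the Bellman error instead. Up to $\mathcal I$, that error is $\phi^\top(\theta_h(f)-\dot\theta_h(f))$, where $\dot\theta_h(f)$ is the parameter of the backup of $Q_{h+1}^f$. A kernel that reproduces the map $f\mapsto\theta_h(f)-\dot\theta_h(f)$ reproduces the Bellman error at every state.

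The backup is unknown, and estimating it from one task would bring back the regret of separate learning. However, our kernel reproduces constants exactly, so only differences between backups matter. These can be estimated accurately from one task once the surviving hypotheses nearly agree on the visited states. The algorithm enforces this agreement with a small number of exploratory episodes.

### 5.2 Algorithm

For sufficiently large constants $C_1,C_2,C_3$, chosen in this order, set
$$\bar{\mathcal I}=\mathcal I+\tfrac2T,\qquad\beta=C_1\big(\sqrt{kd\iota}+\sqrt T\,\bar{\mathcal I}\big),\qquad\omega=(Hkd\iota)^{-1/2},$$
$$n_0=C_2H^3k^2d^3\iota^3,\qquad\nu=\min\Big\{\sqrt{\frac k{mT}},\ \frac1{C_3mHkd^2\iota}\Big\}.$$

**Regressions.** Fix a task $i$ and a step $h$. Let $\phi_j$, $R_j$ and $s_j'$ be its feature, reward and next state in episode $j$, and put $Y_j(f)=R_j+V_{h+1}^f(s_j')$. We use an ordinary and a weighted ridge regression:
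$$\Lambda_t=I+\sum_{j<t}\phi_j\phi_j^\top,\qquad\check\theta_t(f)=\Lambda_t^{-1}\sum_{j<t}\phi_jY_j(f),$$
$$\Gamma_t=I+\sum_{j<t}w_j\phi_j\phi_j^\top,\qquad\hat\theta_t(f)=\Gamma_t^{-1}\sum_{j<t}w_j\phi_jY_j(f),$$
where $w_j=\min\{1,\ 1/(n_0\|\phi_j\|_{\Gamma_j^{-1}})\}$.

**Surviving hypotheses.** Starting from $\mathcal F_0=\mathcal F$, let $\mathcal F_t$ consist of the $f\in\mathcal F_{t-1}$ with $\|\theta_h(f)-\check\theta_t(f)\|_{\Lambda_t}\le\beta$ for all $(i,h)$. If this set is empty, keep $\mathcal F_{t-1}$.

**Kernels.** Let $\psi(f)$ be $\Gamma_t^{1/2}(\theta_h(f)-\hat\theta_t(f))$ minus its mean under $p_t$. With $\Sigma=p_t(\psi\psi^\top)$, define
$$K_h^i(f,g)=1+\psi(f)^\top(\Sigma+I/d)^{-1}\psi(g).\tag{4}$$
Because $\psi$ is centered, this is a $(d+1)$-kernel for $p_t$ that fixes constant functions.

**Detours.** A state $s$ is *wide* for task $i$ at step $h$ of episode $t$ if there are an action $a$ and $f,f'\in\mathcal F_t$ with $Q_h^f(s,a)-Q_h^{f'}(s,a)>\omega$. A *detour* from $s$ picks such a triple, plays $a$, and acts greedily for $f$ until the episode ends.

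**Algorithm 2 (one group).** If $T\mathcal I^2>kd$, all tasks act greedily in episode $t$ for the $f\in\mathcal F_t$ that maximizes $\sum_iV_1^{i,f}(s_1^i)$. Otherwise, in each episode $t$:

1. Compute $\mathcal F_t$, $p_t$ and the kernels (4). Draw $g_1,\dots,g_m$ independently from $p_t$.
2. In task $i$, act greedily for $g_i$. On first meeting a wide state, take a detour.
3. Update by (3), with score zero outside $\mathcal F_t$ and otherwise
$$G_t(f)=\sum_i\Big[V_1^{i,f}(s_1^i)+\sum_h\Big(\bar{\mathcal I}\,|K_h^i(f,g_i)|-K_h^i(f,g_i)\Delta_h^i(f)\Big)\Big].$$

The first branch is the global optimism of Zanette et al. (2020). It is used only when the misspecification term dominates the regret.

### 5.3 Regret Bound

**Theorem 4.** *Under Assumptions 3 and 4, with probability at least $1-\delta$, Algorithm 2 has*
$$\mathrm{Reg}(T)=\tilde O\big(HM\sqrt{dkT}+Hd\sqrt{kMT}+HMT\sqrt d\,\mathcal I+MH^4k^3d^6\big).$$

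The first three terms are the bound of Hu et al. for independent noise. We have not optimized the fourth.

We outline the proof, which is in Appendix B. A hypothesis $f^*$ close to the optimal value functions has nearly centered temporal differences, so its expected score is at least nearly the optimal value. Averaging the score over $f\sim p_t$ turns the kernel terms into the Bellman errors of the sampled $g_i$, and these telescope to the value actually collected. Lemma 1 compares the two quantities.

It remains to control the variance. Outside detours, every surviving hypothesis sees almost the same noise as $f^*$. Lemma 2 therefore bounds the variance by $O(Hmd)$ per episode.

### 5.4 Lower Bound

**Theorem 5.** *Let $k\ge2$ and $T\ge d^2+dH$. There is a class of instances satisfying Assumptions 3 and 4, with $\mathcal I=0$, $D=2$ and two actions, on which every algorithm has worst-case expected regret at least $M\sqrt{(d-1)HT}/128$.*

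In these instances the tasks are copies of one MDP driven by the same random numbers. Thus no number of tasks removes the ambient dimension from the regret per task. The proof is in Appendix C.

## 6 Conclusion

The benefit of a shared representation in linear bandits and linear RL does not require independent noise. Joint optimism can lose that benefit under a common shock, while a separate random hypothesis for each task preserves it under any dependence.

Our results have three limitations. First, like those of Hu et al., our algorithms are not known to have efficient implementations. Second, we do not know whether the additive terms in Theorems 1 and 4 are necessary. Third, for $M>d$ our bandit bounds differ by up to $\min\{\sqrt k,\sqrt{d/k}\}$, and the first term of our RL bound exceeds Theorem 5 by $\sqrt{kH}$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
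- J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. JMLR, 2010.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- L. Cella, K. Lounici, G. Pacreau, M. Pontil. Multi-task representation learning with stochastic linear bandits. AISTATS, 2023.
- J. Chan, A. Pacchiano, N. Tripuraneni, Y. Song, P. Bartlett, M. Jordan. Parallelizing contextual bandits. arXiv:2105.10590, 2021.
- V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NeurIPS, 2007.
- M. Dimakopoulou, B. Van Roy. Coordinated exploration in concurrent reinforcement learning. ICML, 2018.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.
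- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- T. Duong, Z. Wang, C. Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. arXiv:2102.04132, 2021.
- K. Kandasamy, A. Krishnamurthy, J. Schneider, B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. AISTATS, 2018.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Lin, S. Moothedath, N. Vaswani. Fast and sample efficient multi-task representation learning in stochastic contextual bandits. ICML, 2024.
- R. Lu, A. Zhao, S. Du, G. Huang. Provable general function class representation learning in multitask bandits and MDPs. NeurIPS, 2022.
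- Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
- J. Yang, W. Hu, J. Lee, S. Du. Impact of representation learning in linear bandits. ICLR, 2021.
- J. Yang, Q. Lei, J. Lee, S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.
- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

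# Appendices

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 1

Put $\mathcal F_{T+1}=\mathcal F_T$, $Z_t=\sum_{f\in\mathcal F_t}W_t(f)$ and $U_t=p_t(X_t+2X_t^2)$. Since $1/(1-x)\le1+x+2x^2$ for $|x|\le\frac12$, we have $Z_{t+1}\le Z_t(1+U_t)$. If $f^*\in\mathcal F_T$, then $W_{T+1}(f^*)\le Z_{T+1}$, and hence
$$1\le|\mathcal F|\prod_t(1+U_t)\prod_t(1-X_t(f^*)).$$

For any bounded adapted $A_t>-1$, the product $\prod_t(1+A_t)e^{-\mathbb E_tA_t}$ has expectation at most $1$, because $1+a\le e^a$. By Markov's inequality, $\prod_t(1+A_t)\le e^{\sum_t\mathbb E_tA_t}/\delta'$ with probability at least $1-\delta'$. Apply this to $A_t=U_t$ and to $A_t=-X_t(f^*)$, and take logarithms. ∎

### A.2 Proof of Lemma 2

Work in the Hilbert space $L^2(p)$. The vectors $v_i=K_i(\cdot,g_i)$ are independent and satisfy $\mathbb E\|v_i\|^2\le n$. For $\|u\|\le1$,
$$\mathbb E|\langle u,v_i\rangle|=\mathbb E|(K_iu)(g_i)|\le\|K_iu\|\le1.$$
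By duality,
$$\max_{y\in[-1,1]^m}\Big\|\sum_iy_iv_i\Big\|=\sup_{\|u\|\le1}\sum_i|\langle u,v_i\rangle|\le m+Z,$$
where $Z=\sup_{\|u\|\le1}\big|\sum_i(|\langle u,v_i\rangle|-\mathbb E|\langle u,v_i\rangle|)\big|$.

Let $\sigma_i$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) gives, for every bounded $S\subset\mathbb R^m$,
$$\mathbb E\sup_{a\in S}\Big|\sum_i\sigma_i|a_i|\Big|^2\le4\,\mathbb E\sup_{a\in S}\Big|\sum_i\sigma_ia_i\Big|^2.$$
Symmetrization followed by this inequality yields
$$\mathbb EZ^2\le4\,\mathbb E\sup_{\|u\|\le1}\Big|\sum_i\sigma_i|\langle u,v_i\rangle|\Big|^2\le16\,\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|^2\le16mn.$$
The lemma follows from $(m+Z)^2\le2m^2+2Z^2$. ∎

### A.3 Proof of Lemma 3

We partition $\mathcal F$ into layers. Let $R$ be the set not yet assigned, and let $P=p(R)$. If $P\le\gamma$, put $S_0=R$ and stop. Otherwise define, for $S\subseteq R$,
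$$A(S)=\frac IT+\frac1P\sum_{f\in S}p(f)x(f)x(f)^\top.$$
Start from $S=R$. As long as some $f\in S$ has $\|x(f)\|^2_{A(S)^{-1}}>\tau$, delete one such $f$. The final set is the next layer $S_j$. Record $P_j=P$ and $A_j=A(S_j)$.

Deleting $f$ multiplies $\det A(S)$ by
$$1-\frac{p(f)}P\|x(f)\|^2_{A(S)^{-1}}\le e^{-\tau p(f)/P}.$$
The determinant stays between $T^{-d}$ and $(1+1/T)^d$. So the deleted mass is at most $Pd\log(1+T)/\tau=P/2$, and there are at most $\log_2(2+2/\gamma)$ layers.

Define $K(f,g)=P_j^{-1}x(f)^\top A_j^{-1}x(g)$ if $f,g\in S_j$ for some $j\ge1$, and $K(f,g)=0$ otherwise. The operator is block diagonal. The nonzero eigenvalues of block $j$ are those of $I-A_j^{-1}/T$, so there are at most $d$ of them and they lie in $[0,1]$.

Property 1 follows from Cauchy–Schwarz and $P_j>\gamma$. For property 2, let $f\in S_j$. Since $p/P_j$ has mass at most $1$ on $S_j$,
$$\mathbb E_g|K(f,g)|\le\Big(\sum_{g\in S_j}\frac{p(g)}{P_j}\big(x(f)^\top A_j^{-1}x(g)\big)^2\Big)^{1/2}\le\|x(f)\|_{A_j^{-1}}\le\sqrt\tau.$$
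Finally, $\mathbb E_gK(f,g)x(g)=x(f)-A_j^{-1}x(f)/T$. Since $A_j\succeq I/T$, the last term has norm at most $\sqrt{\tau/T}$. ∎

### A.4 Proof of Theorems 1 and 2

Theorem 1 is the case $\zeta=\varepsilon=0$ of Theorem 2. Fix a group, and choose $f^*\in\mathcal F$ within $1/T$ of $(\theta_i^\circ)_i$ in every column. Put $\ell_{t,i}(f)=\langle x_{t,i}(f),\theta_i\rangle$. Then
$$\ell_{t,i}(f^*)\ge\max_{x\in\mathcal A_{t,i}}\langle x,\theta_i\rangle-2\varepsilon-2/T.\tag{5}$$

**Mean of the scores.** By Assumption 2,
$$\mathbb E_t[K_{t,i}(f,g_{t,i})y_{t,i}]=\mathbb E_gK_{t,i}(f,g)\mu_i(x_{t,i}(g)).$$
For $f\notin S_0^{t,i}$, Lemma 3 shows that this is within $b=\sqrt{\tau/T}+\sqrt\tau\,\zeta$ of $\ell_{t,i}(f)$. For $f\in S_0^{t,i}$, task $i$ contributes exactly $1$ to the score, which exceeds $\ell_{t,i}(f)$ by an amount in $[0,2]$. Therefore
$$\sum_i\big(\ell_{t,i}(f^*)-p_t(\ell_{t,i})\big)\le\mathbb E_t[G_t(f^*)-p_t(G_t)]+2m(b+\gamma).\tag{6}$$

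**Second moment.** Let $Y=\max_i|y_{t,i}|$. Conditionally on the draws, a union bound gives $\Pr(Y>2+s)\le2me^{-s^2/2}$. This uses no independence, and it bounds the conditional mean of $Y^2$ by $O(\iota)$. The reward vector lies in $Y\cdot[-1,1]^m$. Lemma 2, with $n\lesssim d\iota$ and $m\le d$, now gives
$$\mathbb E_t\,p_t(G_t^2)\lesssim m^2+\iota(m^2+md\iota)\lesssim md\iota^2.\tag{7}$$

**Clipping.** Fix $f$. The variables $|K_{t,i}(f,g_{t,i})|$ are conditionally independent, lie in $[0,\tau/\gamma]$, and have means at most $\sqrt\tau$. By a Chernoff bound, their sum exceeds $2m\sqrt\tau+4\iota\tau/\gamma$ with probability at most $e^{-4\iota}$. Also $\Pr(Y>5\sqrt\iota)\le e^{-4\iota}$. Outside these two events, using $\tau\le2d\iota$,
$$\nu|G_t(f)|\le\nu m+5\nu\sqrt\iota\,\big(2m\sqrt\tau+4\iota\tau/\gamma\big)\le\frac{1+15+40}{120}<\frac12.$$
We always have $\nu|G_t(f)|\le1+mY$. By Cauchy–Schwarz,
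$$\mathbb E_t|X_t(f)-\nu G_t(f)|\lesssim m\sqrt\iota\,e^{-2\iota}\le1/T.\tag{8}$$

**Conclusion.** Apply Lemma 1 with $\delta'=e^{-\iota}$. Together with (7) and (8), it gives
$$\sum_t\mathbb E_t[G_t(f^*)-p_t(G_t)]\lesssim\frac{kd\iota}\nu+\nu Tmd\iota^2.$$
By Azuma's inequality, $\sum_{t,i}\big(p_t(\ell_{t,i})-\ell_{t,i}(g_{t,i})\big)\lesssim m\sqrt{T\iota}$ with probability at least $1-e^{-\iota}$. Passing from $\langle\cdot,\theta_i\rangle$ to $\mu_i$ costs at most $2\zeta$ per task and step.

Combine these bounds with (5) and (6). Apart from $2T\varepsilon$ per task, the regret of the group is
$$\tilde O\Big(\frac{kd}\nu+\nu Tmd+m\sqrt{dT}+mT\sqrt d\,\zeta\Big)=\tilde O\big(d\sqrt{kmT}+mkd^{3/2}+mT\sqrt d\,\zeta\big).$$
There are at most $2M/m$ groups, and $Md\sqrt{kT/m}=\max\{M\sqrt{dkT},\,d\sqrt{kMT}\}$. The total failure probability is at most $3Me^{-\iota}\le\delta$. ∎

### A.5 Proof of Theorem 3

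**(a)** Let $\rho=d/(2\sqrt{rT})\le1$. Draw $\sigma$ uniformly from $\{\pm1\}^d$, and give every task the parameter $\theta=\rho\sigma/\sqrt d$. Let $P_t$ be the orthogonal projection onto the span of the actions in step $t$. The rewards of that step determine, and are determined by, $P_t(\theta+\xi_t)$.

By the chain rule, flipping $\sigma_j$ changes the law of the interaction by a KL divergence of
$$\frac{2\rho^2}d\,\mathbb E_\sigma\sum_t(P_t)_{jj}.$$
Since $\operatorname{tr}P_t\le r$, the average of this divergence over $j$ and $\sigma$ is at most $2\rho^2rT/d^2=\frac12$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac12$. Hence each action $x_{t,i}$ disagrees in sign with $\sigma$ on at least $d/4$ coordinates in expectation, where zero counts as positive.

An action $x$ in the ball has regret
$$\rho\big(1-\langle x,\sigma\rangle/\sqrt d\big)\ge\frac\rho2\big\|x-\sigma/\sqrt d\big\|^2.$$
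Each sign disagreement contributes at least $\rho/(2d)$ to the right side. The average total regret is thus at least $MT\rho/8$, which proves (a).

**(b)** Split the tasks into blocks, and give each block its own independent sign vector and shocks. The argument for (a) applies to each block, because flipping one of its signs does not change the conditional reward law of any other block.

Take $k$ blocks of size at most $\lceil M/k\rceil$. The parameter matrix has rank at most $k$. For any algorithm, the actions of a block span at most $r=\min\{d,\lceil M/k\rceil\}$ dimensions. This gives regret $\Omega(M\sqrt{dT}+d\sqrt{kMT})$.

Alternatively, take $M$ singleton blocks and place all parameters in the first $k$ coordinates. The same argument in dimension $k$, with $r=1$, gives $\Omega(Mk\sqrt T)$. The larger of the two bounds proves (b). ∎

## B Proof of Theorem 4

### B.1 Definitions and First Step Analysis

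We use four standard facts. Let $x_j$ be predictable vectors in the unit ball, and put $A_t=I+\sum_{j<t}x_jx_j^\top$.

- **(F1)** If $z_j$ are martingale differences with $|z_j|\le B$, then with probability at least $1-\delta'$, for all $t\le T$,
$$\Big\|\sum_{j<t}x_jz_j\Big\|^2_{A_t^{-1}}\le B^2\big(d\log(1+T)+2\log(1/\delta')\big).$$
- **(F2)** $\sum_{t\le T}\|x_t\|^2_{A_t^{-1}}\le2d\log(1+T)$.
- **(F3)** $\|\sum_{j<t}x_jb_j\|^2_{A_t^{-1}}\le\sum_{j<t}b_j^2$ for all real $b_j$.
- **(F4)** If $U_t\in[0,1]$ are adapted, with conditional means $\bar U_t$, then $\sum_t\bar U_t\le2\sum_tU_t+2\log(1/\delta')$ with probability at least $1-\delta'$.

The first two are Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011). The third holds because $X^\top(I+XX^\top)^{-1}X\preceq I$. The fourth follows from Markov's inequality and $e^{-u}\le1-u/2$ on $[0,1]$.

We take each probabilistic estimate below, including its union bound over hypotheses, to fail with probability at most $e^{-4\iota}$. There are at most $10MHT$ such estimates. We work on their intersection, which has probability at least $1-\delta$.

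Fix a group. For task $i$ and step $h$, let $\mathcal E_h(f)=Q_h^f-\mathcal T_hQ_{h+1}^f$, evaluated at the visited state and action. Then
$$\Delta_h(f)=\mathcal E_h(f)-z_h(f),$$
where $|z_h(f)|\le4D$. By Assumption 4, $z_h(f)$ is a martingale difference in the joint filtration of all tasks.

Assumption 3 provides a vector $\dot\theta(f)$ of norm at most $D$ such that, at all states and actions,
$$\big|\mathcal E_h(f)-\phi^\top(\theta_h(f)-\dot\theta(f))\big|\le\mathcal I.\tag{9}$$
Both $\dot\theta(f)$ and $z_h(f)$ depend only on component $h+1$ of $f$. A union bound over them therefore costs $O(kd\iota)$.

Apply Assumption 3 backwards from step $H+1$, and then round to the nets. This gives a fixed $f^*\in\mathcal F$ with $|\mathcal E_h(f^*)|\le\bar{\mathcal I}$ everywhere. By induction on $h$, $\|V_1^{f^*}-V_1^*\|_\infty\le H\bar{\mathcal I}$.

**Lemma 4.** *For every $t$ we have $f^*\in\mathcal F_t$, and every $f\in\mathcal F_t$ satisfies $\|\theta_h(f)-\dot\theta(f)\|_{\Lambda_t}\le2\beta$ for all $(i,h)$.*

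*Proof.* Fix $(i,h)$ and index the data by episodes. Write $Y_j(f)=\phi_j^\top\dot\theta(f)+b_j(f)+z_j(f)$, where $|b_j(f)|\le\mathcal I$. Then
$$\check\theta_t(f)-\dot\theta(f)=\Lambda_t^{-1}\Big(\sum_{j<t}\phi_j\big(b_j(f)+z_j(f)\big)-\dot\theta(f)\Big).$$
By (F1) and (F3), its $\Lambda_t$-norm is at most $\beta/2$ for all $f$ and $t$. By (9), $\|\theta_h(f^*)-\dot\theta(f^*)\|_{\Lambda_t}\le2D+2\sqrt T\,\bar{\mathcal I}\le\beta/2$. Both claims follow from the triangle inequality. ∎

In particular,
$$|\mathcal E_h(f)|\le2\beta\|\phi_t\|_{\Lambda_t^{-1}}+\bar{\mathcal I}\qquad\text{for }f\in\mathcal F_t.\tag{10}$$

**The case $T\mathcal I^2>kd$.** Let $f_t$ be the selected hypothesis. Since $f^*$ survives, $\sum_iV_1^{i*}\le\sum_iV_1^{i,f_t}+mH\bar{\mathcal I}$ at the initial states. Telescoping gives $V_1^{f_t}-V_1^{\pi_t}=\mathbb E_t\sum_h\mathcal E_h(f_t)$ in each task. By (10), (F2), (F4) and Cauchy–Schwarz, the group's regret is $O(mH\beta\sqrt{dT\iota}+mHT\bar{\mathcal I})$. In this case $\bar{\mathcal I}\le3\mathcal I$ and $\beta\lesssim\sqrt{\iota T}\,\mathcal I$. So the bound is $\tilde O(mHT\sqrt d\,\mathcal I)$, as required.

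From now on, assume $T\mathcal I^2\le kd$. If $T<144H^3k^2d^2\iota$, the trivial bound $MT$ proves the theorem. Otherwise, since $\sqrt T\,\bar{\mathcal I}\le3\sqrt{kd}$,
$$\beta\lesssim\sqrt{kd\iota},\qquad4H\bar{\mathcal I}\le\omega.\tag{11}$$

### B.2 Number of Detours

**Lemma 5.** *Each task takes at most $n_0$ detours.*

*Proof.* Consider a detour that starts at step $h_0$ with the triple $(a,f,f')$. For any hypothesis $g$,
$$\sum_{h\ge h_0}\Delta_h(g)=Q^g_{h_0}(s_{h_0},a)-\sum_{h\ge h_0}R_h-\sum_{h>h_0}\big(V_h^g(s_h)-Q_h^g(s_h,a_h)\big).$$
The last sum is zero for $g=f$ and nonnegative for $g=f'$. Hence
$$\omega<\sum_{h\ge h_0}\big(\Delta_h(f)-\Delta_h(f')\big).$$

Sum this over the first $n$ detours. The noise terms form a sum of at most $nH$ bounded martingale differences. By Azuma's inequality they total $O(\sqrt{nH\iota})$, simultaneously for all $n\le T$. Bounding the Bellman errors by (10) and (F2), we obtain
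$$n\omega\le4H\beta\sqrt{2nd\iota}+2nH\bar{\mathcal I}+O(\sqrt{nH\iota}).$$
By (11), $n\lesssim H^2\beta^2d\iota/\omega^2\lesssim H^3k^2d^3\iota^3$. The constant does not depend on $C_2$, so $n\le n_0$ for large $C_2$. ∎

### B.3 Bellman Error

Fix $(i,h)$ and an episode $t$. Define
$$u(f)=\Gamma_t^{1/2}\big(\theta_h(f)-\dot\theta(f)\big),\qquad e(f)=\Gamma_t^{1/2}\big(\hat\theta_t(f)-\dot\theta(f)\big).$$
The regression error $e(f)$ may be large, but it is nearly constant on $\mathcal F_t$.

**Lemma 6.** *For all $t$ and $f\in\mathcal F_t$, we have $\|e(f)-e(f^*)\|\le\beta_0$, where $\beta_0=O(1+\sqrt T\,\mathcal I)$.*

*Proof.* As in Lemma 4,
$$e(f)=\Gamma_t^{-1/2}\Big(\sum_{j<t}w_j\phi_j\big(b_j(f)+z_j(f)\big)-\dot\theta(f)\Big).$$
Apply (F3) with $x_j=\sqrt{w_j}\phi_j$. The terms involving $b_j$ and $\dot\theta$ contribute at most $2\sqrt T\,\mathcal I+2D$ to $\|e(f)-e(f^*)\|$.

Let $v=V_{h+1}^f-V_{h+1}^{f^*}$. The reward cancels in $z_j(f)-z_j(f^*)$, which equals $v(s_j')$ minus its conditional mean. Split $v=v_0+v_1$, where $v_0$ is $v$ clipped to $[-\omega,\omega]$.

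The function $v_0$ is determined by component $h+1$ of $f$. By (F1) and a union bound, it contributes $O(\omega\sqrt{kd\iota})=O(1)$.

For $v_1$, note that $f,f^*\in\mathcal F_t\subseteq\mathcal F_j$. So $v_1$ vanishes at every state that is not wide in episode $j$, and $|v_1|\le2D$. If $s_j'$ is wide, then episode $j$ contains a detour. By Lemma 5 this happens at most $n_0$ times, and by (F4) its conditional probabilities sum to $O(n_0)$. The centered terms from $v_1$ therefore have total absolute value $O(n_0)$. Each is multiplied by a vector of norm
$$w_j\|\phi_j\|_{\Gamma_t^{-1}}\le w_j\|\phi_j\|_{\Gamma_j^{-1}}\le1/n_0,$$
so together they contribute $O(1)$. ∎

Let $K$ be the kernel (4), and let $r=u-Ku$, where $K$ acts on each coordinate.

**Lemma 7.** *There is $\kappa=O(kd^2\iota)$ such that, for all $f,g\in\mathcal F_t$,*
$$|K(f,g)|\le\kappa,\qquad p_t\big(K(\cdot,g)^2\big)\le\kappa,\qquad\|r(g)\|\le4\beta\sqrt\kappa.$$
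*Moreover, $p_t(\|r\|^2)\le(\beta_0+1)^2$.*

*Proof.* Since $\Gamma_t\preceq\Lambda_t$, Lemma 4 gives $\|u\|\le2\beta$ on $\mathcal F_t$. The function $\psi$ is $u-e$ minus its mean, so $\|\psi\|\le4\beta+2\beta_0\lesssim\sqrt{kd\iota}$. This gives the first bound. From (4), $p_t(K(\cdot,g)^2)\le K(g,g)$, which gives the second. The third follows by Cauchy–Schwarz.

For the last claim, write $u=\psi+(e-e(f^*))+\text{constant}$. The operator $I-K$ annihilates constants and has norm at most $1$. So the second summand contributes at most $\beta_0$ to the $L^2(p_t)$-norm of $r$. For the first summand, $(I-K)\psi=d^{-1}(\Sigma+I/d)^{-1}\psi$. In terms of the eigenvalues $\lambda_j$ of $\Sigma$, its squared norm is
$$\sum_{j=1}^d\frac{\lambda_j/d^2}{(\lambda_j+1/d)^2}\le\frac14.\qquad∎$$

Let $\alpha=\|\phi_t\|_{\Gamma_t^{-1}}\le1$. By (9), $\mathcal E_h(f)$ is within $\mathcal I$ of $\langle\Gamma_t^{-1/2}\phi_t,u(f)\rangle$. Whatever state and action are visited, it follows that
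$$\Big|\mathbb E_{f\sim p_t}K(f,g)\mathcal E_h(f)-\mathcal E_h(g)\Big|\le\alpha\|r(g)\|+\mathcal I\big(1+\mathbb E_{f\sim p_t}|K(f,g)|\big).\tag{12}$$

We now sum the first error term over episodes. Let $q_t=w_t\alpha^2=\min\{\alpha^2,\alpha/n_0\}$, so that $\alpha\le\sqrt{q_t}+n_0q_t$. By (F2) and (F4), $\sum_t\mathbb E_tq_t\lesssim d\iota$. Lemma 7 and Cauchy–Schwarz give
$$\begin{aligned}\sum_t\mathbb E_t\big[\alpha\|r(g_i)\|\big]&\le\sum_t\Big((\beta_0+1)\sqrt{\mathbb E_tq_t}+4\beta\sqrt\kappa\,n_0\,\mathbb E_tq_t\Big)\\&=\tilde O\big(\sqrt{dT}+T\sqrt d\,\mathcal I+H^3k^3d^6\big).\end{aligned}\tag{13}$$
The conclusions of Lemmas 4, 6 and 7 for episode $t$ concern quantities fixed before that episode. We may therefore use them inside $\mathbb E_t$, here and below.

### B.4 Regret Bound

Let $\chi_{t,i}$ indicate that task $i$ takes a detour in episode $t$. By Lemma 5 and (F4), $\sum_t\mathbb E_t\chi_{t,i}\lesssim n_0$. Lemma 7 gives $|G_t|\lesssim mH\kappa$. For large $C_3$ no clipping occurs, so $X_t=\nu G_t$.

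**Mean of the scores.** The kernels and draws are fixed before the episode is played. Under $\mathbb E_t$ we may thus replace $\Delta_h(f)$ by $\mathcal E_h(f)$ in the score. Since $|\mathcal E_h(f^*)|\le\bar{\mathcal I}$,
$$\mathbb E_tG_t(f^*)\ge\sum_iV_1^{i,f^*}(s_1^i)\ge\sum_iV_1^{i*}(s_1^i)-mH\bar{\mathcal I}.\tag{14}$$

In each task, telescoping gives
$$V_1^{g_i}(s_1)-\sum_h\Delta_h(g_i)=\sum_hR_h+\sum_h\big(V_h^{g_i}(s_h)-Q_h^{g_i}(s_h,a_h)\big)\le\sum_hR_h+2DH\chi_{t,i}.$$
Combine this with (12), using $g_i\sim p_t$ and $\mathbb E_{f,g}|K(f,g)|\le\sqrt{d+1}$. We obtain
$$\mathbb E_t\,p_t(G_t)\le\sum_i\mathbb E_t\Big[V_1^{\pi_t^i}(s_1^i)+2DH\chi_{t,i}+\sum_h\alpha_h^i\|r_h^i(g_i)\|\Big]+O\big(mH\sqrt d\,\bar{\mathcal I}\big).\tag{15}$$

**Second moment.** If task $i$ takes no detour, then none of its visited states is wide. In that case $|\Delta_h(f)-\Delta_h(f^*)|\le2\omega$ for all $f\in\mathcal F_t$. In any case this difference is at most $4D$. Using $\bar{\mathcal I}\le\omega$, we can write
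$$G_t(f)=\sum_hN_h(f)+J(f),\qquad N_h(f)=\sum_iK_h^i(f,g_i)\,z_h^i(f^*),$$
where
$$|J(f)|\lesssim m+\sum_{i,h}|K_h^i(f,g_i)|\,(\omega+\chi_{t,i}).$$

For fixed $f$, the $N_h(f)$ are martingale differences in $h$, so they are orthogonal. The coefficients $z_h^i(f^*)$ are bounded and do not depend on $f$. Lemma 2 therefore applies to each $h$, whatever the coupling, and gives
$$\mathbb E_t\,p_t\Big(\big(\textstyle\sum_hN_h\big)^2\Big)\lesssim Hmd.$$
By Cauchy–Schwarz and Lemma 7,
$$\mathbb E_t\,p_t(J^2)\lesssim m^2+m^2H^2d\omega^2+mH^2\kappa\sum_i\mathbb E_t\chi_{t,i}.$$
The first two terms are $O(Hmd)$. Summing over episodes,
$$\sum_t\mathbb E_t\,p_t(G_t^2)\lesssim THmd+m^2H^2\kappa n_0.\tag{16}$$

**Conclusion.** Lemma 1 and (16) give
$$\begin{aligned}\sum_t\mathbb E_t[G_t(f^*)-p_t(G_t)]&\lesssim\frac{Hkd\iota}\nu+\nu THmd+\nu m^2H^2\kappa n_0\\&=\tilde O\big(Hd\sqrt{kmT}+mHn_0\big).\end{aligned}$$
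Insert (14) and (15), and apply (13) to each of the $mH$ pairs $(i,h)$. By Azuma's inequality, replacing $\mathbb E_tV_1^{\pi_t^i}$ by $V_1^{\pi_t^i}$ costs $O(m\sqrt{T\iota})$ in total. Since $m\le d$, the group's regret is
$$\tilde O\big(Hd\sqrt{kmT}+mHT\sqrt d\,\mathcal I+mH^4k^3d^6\big).$$
Summing over at most $2M/m$ groups proves Theorem 4. ∎

## C Proof of Theorem 5

**The instances.** Let $n=d-1$ and $\rho=\frac1{16}\sqrt{n/(HT)}$. The condition on $T$ gives $\rho\le1/(8H)$ and $n\rho^2\le1$. The states are $1,\dots,n$ and an absorbing state $\bot$ with zero reward. The actions are $\pm1$.

An instance is indexed by $\sigma\in\{\pm1\}^{H\times n}$ and is the same for all tasks. At step $h$, action $a$ in state $j$ yields reward $1$ and leads to $\bot$ with probability
$$q_h(j,a)=\frac1{4H}+a\rho\,\sigma_{h,j}.$$
Otherwise it yields reward $0$ and leads to a uniform state in $[n]$.

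The tasks are coupled as follows. In each episode, draw independent uniform labels $j_1,\dots,j_{H+1}$. For each step $h$ and action $a$, draw an independent coin with success probability $q_h(j_h,a)$. Every task not yet absorbed is in state $j_h$ at step $h$ and uses the coin of the action it plays. This satisfies Assumption 4.

**Assumption 3 holds.** Let $\phi(j,a)=(1,ae_j)/\sqrt2$ and $\phi(\bot,a)=0$. Let $\Theta_h$ consist of all matrices of rank at most $k$ with columns in
$$\Theta'=\big\{\sqrt2\,(c,v):\ c\ge0,\ \ \|v\|_\infty\le\rho,\ \ c+\|v\|_\infty\le1\big\}.$$
These columns have norm at most $2$.

Take a column in $\Theta'$, and let $\bar V\in[0,1]$ be the average of its value function over $[n]$. Its backup is $\bar V+(1-\bar V)q_h(j,a)$ on $[n]$ and zero at $\bot$. The parameter of this backup belongs to $\Theta'$ and lies in the span of $(1,0)$ and $(0,\sigma_h)$. Every backed-up tuple therefore has rank at most $2$, so $\mathcal I=0$.

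**Regret.** Draw $\sigma$ uniformly. All values are at most $3/8$. Hence playing $a\ne\sigma_{h,j}$ in state $j$ at step $h$ has an optimality gap of at least $\rho$. The expected regret is the expected sum of these gaps.

Fix a task, an episode and a step $h$. Let $E$ be the event that both coins fail at every earlier step of this episode. The two success probabilities at each step sum to $1/(2H)$, so $\Pr(E)\ge\frac12$. On $E$, the task is in state $j_h$.

Reveal to the learner all labels and coins of earlier episodes. Flipping $\sigma_{h,j}$ affects two coins in each episode with $j_h=j$. The KL divergence between coins with biases $q$ and $q'$ is at most $(q-q')^2/(q'(1-q'))$. So the divergence between the two laws of the revealed data is at most
$$\frac Tn\cdot2\cdot\frac{(2\rho)^2}{1/(16H)}=\frac12.$$

The flip does not affect the current episode before the coins of step $h$. By Pinsker's inequality, given $E$ and $j_h=j$, the action is wrong with probability at least $\frac14$ on average over the two signs. Summing over tasks, episodes and steps, the average regret is at least
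$$\frac{MTH\rho}8=\frac{M\sqrt{(d-1)HT}}{128}.\qquad∎$$
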